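# Classifying the Constraints That Make Large Aggregative Charging Games Efficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equilibria of large charging games are known to be socially optimal if the price is a monomial, or if the constraints allow valley filling. We determine all such cases and compute the loss in the others. We work in the large-population limit with compact convex constraints. The price in every slot is the same increasing, unbounded function $f$ of the load-to-capacity ratio, and $yf(y)$ is convex. We prove three results. i) A given fleet is efficient for all positive base loads and capacities if and only if $f$ is a monomial, or $f$ is a monomial plus a constant and energy needs are fixed, or the constraints are polymatroidal, apart from one explicit log-periodic family. ii) Suppose that $f(0)=0$ and that base loads may be negative. For fleets made of one device type and of simplex-constrained vehicles, the worst-case price of anarchy depends on the device only through a subgroup of the positive reals. It equals one for polymatroids. Unless the subgroup is discrete, it equals a constant $\rho(f)$, which is the worst value over all convex constraints. iii) For the standard electric vehicle model with positive base loads and time-varying capacities, the worst case is one without ramping limits and exactly $\rho(f)$ with them, already for identical vehicles.

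## I. Introduction

Many demand response schemes let each electric vehicle minimize its own bill under a price that rises with total consumption, and steer the fleet to a Nash equilibrium. Such schemes are justified only if the equilibrium is good for the system.

Two kinds of guarantee are available for large fleets. The first restricts the constraints. If vehicles are limited only by an energy requirement and by upper bounds, the equilibrium fills the demand valley and is optimal for broad classes of prices [1]–[3]. The second restricts the price. Linear prices were treated in [4], [5]. Paccagnan, Parise and Lygeros [5] showed that monomial prices are asymptotically efficient under all convex constraints, a phenomenon known in traffic assignment [6]. They also showed that every other time-homogeneous price is inefficient on some convex set.

That set is a parallelogram built from the price function. It therefore does not settle the question that motivates [5]: does efficiency survive under the constraints that vehicles really have, such as charging windows and ramping limits? For general prices, [5] gives only the routing bound of [7], [8], which ignores both the constraints and the fact that all slots share one price function.

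The closest structural results come from optimization. On a submodular base polytope, one point minimizes all symmetric separable convex functions [9], [10]. Schoot Uiterkamp [11, Theorem 5] proved that only base polytopes have this property under all shifts. His hypothesis involves *every* convex objective. A charging game supplies only *two*, its potential and its social cost, so [11] does not say when a given price is efficient.

This paper answers the question for a common price function $f$ satisfying Assumption 1 below, in the large-population limit. Its contributions are as follows.

1. We characterize the pairs of a price and a fleet that are efficient for all positive base loads and capacities (Theorem 1). The constraint sets are arbitrary compact convex sets.
2. We compute the exact worst-case price of anarchy caused by any one device type in a fleet of otherwise simplex-constrained vehicles, when $f(0)=0$ and the base load may be negative (Theorem 2). Outside a discrete family, a device is either harmless or as harmful as any convex constraint can be.
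3. For the vehicle model of [5], with positive base loads and time-varying capacities, we show that ramping limits attain the exact worst case over all convex constraints with fixed energy (Theorem 3). For $f(y)=y+y^k$ they raise the worst case from $1$ to order $k/\log k$, even with constant capacities (Corollary 1).

The main new tool is a rigidity lemma. If a single non-affine monotone transformation of the prices preserves the cheapest points of a convex set, then the relevant part of that set is polyhedral, and each of its edges involves only two slots. Our upper bounds are variational inequality arguments in the style of [8]. The use of duality to match them follows the idea of [12], [13].

***Organization.*** Section II defines the game. Section III states the classification and the worst-case values. Section IV treats electric vehicles. The proofs are in the Appendix.

***Notation.*** $\mathbf 1$ is the all-ones vector and $e_t$ is the $t$-th unit vector. Scalar functions act on vectors componentwise. For a nonempty compact convex set $X$, let
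$$h_X(u)=\min_{x\in X}u^\top x,\qquad F_X(u)=\arg\min_{x\in X}u^\top x .$$
Thus $F_X(u)$ is the set of cheapest schedules at prices $u$. We use $\inf\emptyset=\infty$.

## II. Problem formulation

There are $n$ slots and $M$ agents. Agent $i$ chooses $x^i$ in a nonempty compact convex set $\mathcal X^i\subset\mathbb R^n_{\ge0}$. The average $\sigma(x)=\frac1M\sum_i x^i$ ranges over $\Sigma=\frac1M\sum_i\mathcal X^i$. Given a base load $d\in\mathbb R^n$ and capacities $\kappa\in\mathbb R^n_{>0}$, the load ratio and the price in slot $t$ at $z\in\Sigma$ are, as in [1] and [5, Section IV],
$$y_t(z)=\frac{z_t+d_t}{\kappa_t},\qquad p_t(z)=f(y_t(z)).$$
Agent $i$ pays $p(\sigma(x))^\top x^i$. The social cost is
$$J_S(z)=p(z)^\top(z+d)=\sum_t\kappa_t\,c(y_t(z)),\qquad c(y):=yf(y).$$

**Assumption 1.** The function $f:[0,\infty)\to[0,\infty)$ is continuous, strictly increasing and unbounded. It is continuously differentiable on $(0,\infty)$, and $c$ is convex.

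Every nonconstant polynomial with nonnegative coefficients qualifies. Assumption 1 holds throughout, together with one of the next two.

**Assumption 2** (positive base load). $d\in\mathbb R^n_{>0}$.

**Assumption 3** (residual load). $d\in\mathbb R^n$ is arbitrary, $f(0)=0$, and $f$ is extended by zero to negative arguments.

Assumption 2 is the setting of [5, Theorem 2]. Under Assumption 3, $d$ is demand net of renewable generation, and surplus energy is free.

### A. Equilibria and their efficiency

**Definition 1.** A feasible profile $x$ is a *Nash equilibrium* if no agent can lower its payment by a unilateral deviation, accounting for its effect on $\sigma$. It is a *Wardrop equilibrium* if $x^i\in F_{\mathcal X^i}(p(\sigma(x)))$ for all $i$. It is a *social optimizer* if $\sigma(x)$ minimizes $J_S$ over $\Sigma$.

Since $F_\Sigma(u)=\frac1M\sum_iF_{\mathcal X^i}(u)$, the Wardrop averages $\sigma_W$ are the minimizers over $\Sigma$ of the convex potential $\sum_t\kappa_t\int_0^{y_t(z)}f$. They exist and determine the positive part of each $y_t$ uniquely. Hence
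$$\mathrm{PoA}:=\frac{J_S(\sigma_W)}{\min_\Sigma J_S}$$
is well defined, with $0/0=1$ and a positive number over $0$ equal to $\infty$. The next lemma is a variant of the convergence result of [14].

**Lemma 1.** *Fix $n,f,d,\kappa$ and a compact set $\mathcal X_0$. There are numbers $\varepsilon_M\to0$ such that, in every game with $M$ agents and all $\mathcal X^i\subseteq\mathcal X_0$, every Nash average $\sigma_N$ satisfies $|J_S(\sigma_N)-J_S(\sigma_W)|\le\varepsilon_M$. Nash equilibria exist under Assumption 2, and under Assumption 3 if $f$ is convex.*

Replicating all agents equally often leaves $\Sigma$ unchanged. So, whenever Nash equilibria exist and $\min_\Sigma J_S>0$, $\mathrm{PoA}$ is the limit of the Nash price of anarchy as the fleet is replicated.

## III. Price of anarchy for large populations

### A. The gain group of a constraint set

Let $\Gamma$ be a discrete multiplicative subgroup of $\mathbb R_{>0}$. Thus $\Gamma=\{1\}$, or $\Gamma=\gamma^{\mathbb Z}$ for some $\gamma>1$. The hyperplanes $\{u_s=\gamma u_t\}$, with $s\ne t$ and $\gamma\in\Gamma$, are the *$\Gamma$-walls*. They cut $\mathbb R^n_{>0}$ into open convex *$\Gamma$-chambers*.

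**Definition 2.** A set $X$ is *$\Gamma$-regular* if $h_X$ is linear on every $\Gamma$-chamber. The *gain group* $\Gamma(X)$ is the smallest discrete $\Gamma$ for which $X$ is $\Gamma$-regular. If there is no such $\Gamma$, we set $\Gamma(X)=\mathbb R_{>0}$. The set $X$ has *fixed energy* if $\mathbf 1^\top x$ is constant on $\bigcup_{u\in\mathbb R^n_{>0}}F_X(u)$.

Appendix A shows that the smallest $\Gamma$ exists. There are three kinds of set.

- $\Gamma(X)=\{1\}$ means that the cheapest schedule depends only on the ranking of the prices. By the greedy characterization of polymatroids [15], the cheapest schedules then form a base polytope. We call such a set *polymatroidal*.
- $\Gamma(X)=\gamma^{\mathbb Z}$ means that load moves between two slots at a time, at exchange rates that are powers of $\gamma$. An example is the segment joining $e_1$ and $\gamma e_2$, which models a slot with lower charging efficiency.
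- $\Gamma(X)=\mathbb R_{>0}$ covers everything else, such as a curved set of cheapest schedules, or an edge of that set involving three slots.

### B. Efficiency of a given fleet

Let $I=(f(0),\infty)$. For $u=f(y)\in I$, let $E(u)=yf'(y)/f(y)$ be the elasticity at price level $u$. Define
$$\Gamma_f=\{\gamma>0:\ E(\gamma u)=E(u)\text{ whenever }u,\gamma u\in I\}.$$

**Theorem 1** (Classification). *Let Assumption 1 hold and fix $\mathcal X^1,\dots,\mathcal X^M$. The following are equivalent.*

1. *$\mathrm{PoA}=1$ for all $d,\kappa\in\mathbb R^n_{>0}$.*
2. *$\mathrm{PoA}=1$ for all $d\in\mathbb R^n_{>0}$ and all $\kappa$ with equal entries.*
3. *One of the following holds:*
   - *a) $f(y)=by^k$ with $b,k>0$;*
   - *b) $f(y)=a+by^k$ with $a,b,k>0$, and every $\mathcal X^i$ has fixed energy;*
   - *c) $f$ has neither form, and $\Gamma(\mathcal X^i)\subseteq\Gamma_f$ for every $i$.*

*If $f$ has neither form, then $\Gamma_f$ is discrete.*

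**Remark 1.** If $E$ is nonconstant and has a limit at infinity, then $\Gamma_f=\{1\}$. This covers every admissible polynomial with at least two nonconstant terms. For such prices, a fleet is always efficient if and only if every agent is polymatroidal. Nontrivial groups do occur, for instance when $E(u)=1+\delta\sin(2\pi\log_\gamma u)$ with small $\delta>0$. Case a) is the sufficient condition of [5, Theorem 2]. Where [5] exhibits one inefficient set for each other price, Theorem 1 identifies all of them.

### C. Worst-case price of anarchy

For $\rho\ge1$ and $\psi:I\to\mathbb R$, consider the inequality
$$c(v)+\psi(f(v))\,(w-v)\le\rho\,c(w)\qquad\text{for all }v>0,\ w\ge0. \tag{1}$$
Define
$$\rho(f)=\inf\{\rho\ge1:\ (1)\text{ holds for some }\psi(u)=\lambda u+\mu\text{ with }\lambda\ge0\}.$$
If $f(0)=0$, define also, for a subgroup $\Gamma\subseteq\mathbb R_{>0}$,
$$\rho_\Gamma(f)=\inf\{\rho\ge1:\ (1)\text{ holds for some nondecreasing }\psi\text{ with }\psi(\gamma u)=\gamma\psi(u)\ \ \forall\gamma\in\Gamma,\ u>0\}.$$

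A *simplex vehicle* has the constraint set $\{x\ge0:\mathbf 1^\top x=\theta,\ x_t=0\text{ for }t\notin T\}$, where $T$ is any nonempty set of slots. A *device of type* $X\subset\mathbb R^m_{\ge0}$ has as its constraint set a positive multiple of $X$, placed on $m$ consecutive slots.

**Theorem 2** (Trichotomy). *Let Assumptions 1 and 3 hold, and let $X\subset\mathbb R^m_{\ge0}$ be nonempty, compact and convex. Consider all games, with any horizon, base load and capacities, whose agents are simplex vehicles and devices of type $X$. Over these games,*
$$\sup\mathrm{PoA}=\begin{cases}1&\text{if }\Gamma(X)=\{1\},\\ \rho_{\gamma^{\mathbb Z}}(f)&\text{if }\Gamma(X)=\gamma^{\mathbb Z},\\ \rho(f)&\text{if }\Gamma(X)=\mathbb R_{>0}.\end{cases}$$
*The supremum is unchanged if we require $\kappa=\mathbf 1$. No game with arbitrary compact convex sets has $\mathrm{PoA}>\rho(f)$.*

**Remark 2.** In routing, the worst case does not depend on the network topology [7]. Theorem 2 is an analogue for constraints. In its third case the shape of the device is irrelevant, however close it is to a polymatroid. The lower bound uses negative base loads. If $d$ must be positive, Theorem 2 gives only an upper bound for a general $X$. The next section shows that ramping limits attain $\rho(f)$ even then.

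## IV. Application to charging of electric vehicles

The vehicle model of [5] is
$$\mathcal X^i=\Big\{x\in\mathbb R^n:\ 0\le x_t\le\tilde x^i_t,\quad \mathbf 1^\top x\ge\theta^i,\quad |x_{t+1}-x_t|\le r^i\Big\}, \tag{2}$$
which we assume nonempty. Here $\theta^i\ge0$, and $r^i=\infty$ means that there is no ramping limit. These sets have fixed energy, because a schedule with $\mathbf 1^\top x>\theta^i$ can be scaled down.

**Theorem 3** (Ramping limits attain the worst case). *Let Assumptions 1 and 2 hold.*

- *a) If no vehicle in (2) has a ramping limit, then $\mathrm{PoA}=1$.*
- *b) Every game whose sets have fixed energy satisfies $\mathrm{PoA}\le\rho(f)$.*
- *c) The supremum of $\mathrm{PoA}$ over all horizons, base loads, capacities and fleets of the form (2) equals $\rho(f)$. This remains true for identical vehicles with $\tilde x^i=\mathbf 1$.*
- *d) $\rho(f)=1$ if and only if $f(y)=a+by^k$ with $a\ge0$ and $b,k>0$. For any other $f$, three slots suffice to obtain $\mathrm{PoA}>1$.*

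Part a) is the known valley-filling property [1]–[3], [10], included for contrast. If $f(0)=0$, Theorems 2 and 3 together show that identical ramp-limited vehicles are as bad as arbitrary convex constraints.

**Corollary 1** (Polynomial prices). *Let $f=\sum_{j=0}^ka_jy^j$ be nonconstant, with all $a_j\ge0$ and $k\ge2$. Then*
$$\rho(f)\le\rho_k:=\frac{q^2}{4(q-1)},\qquad q=\Big(\frac{(k+1)^{k+1}}{4k^k}\Big)^{1/(k-1)},$$
*with equality if $a_0=0$ and $a_1a_k>0$. Moreover $\rho_k\sim k/(4\ln k)$. For $f(y)=y+y^k$, the supremum in Theorem 3c) remains $\Theta(k/\log k)$ when capacities are constant in time.*

| Degree $k$ | Bound of [5], [7] | Exact worst case with ramping | Without ramping |
|---|---|---|---|
| 2 | 1.626 | $729/704\approx1.036$ | 1 |
| 3 | 1.896 | 1.098 | 1 |
| 4 | 2.151 | 1.168 | 1 |

The constant $\rho_k$ is not new. It appears in the analysis by Dumrauf and Gairing [16] of routing with latency monomials of degrees between $1$ and $k$. What is new is that it governs the model (2), including prices with a constant term, and that one price function and identical vehicles attain it as a supremum.

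## V. Conclusions

With a common price function, the efficiency of a large charging game for all base loads is decided by the form of the price, the gain groups of the constraints, and whether energy needs are fixed. Charging windows and power limits are harmless. Ramping limits are as harmful as any convex constraint with fixed energy. An operator who must allow them is guaranteed efficiency precisely by the prices $a+by^k$.

We have not determined the exact worst case for a general device under positive base loads, or the exact constant for ramping with constant capacities. We also give no rate in the population size.

## Appendix A: Maps that preserve the cheapest schedules

Fix a nonempty compact convex $X\subset\mathbb R^n$ and write $h=h_X$, $F=F_X$. We use the following facts [17, Theorems 25.1, 25.5, 25.6]. The function $h$ is differentiable at $u$ exactly when $F(u)$ is a single point $\xi(u)=\nabla h(u)$. This holds almost everywhere, and $\xi$ is continuous on its domain. For every $u$,
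$$F(u)=\operatorname{conv}\{\lim\xi(u^j):\ u^j\to u\}. \tag{3}$$

**Existence of the gain group.** Let $X$ be $\Gamma$-regular. Call a wall *active* if $h$ is nondifferentiable on a relatively open piece of it in $\mathbb R^n_{>0}$. Let $\Gamma_0$ be generated by the ratios $\gamma$ of the active walls. Two $\Gamma$-chambers in the same $\Gamma_0$-chamber are joined by a segment that crosses finitely many walls, one at a time, and none of these is active. So the two chambers have the same gradient, and $X$ is $\Gamma_0$-regular. An active wall must be a wall for every group for which $X$ is regular. Hence $\Gamma(X)=\Gamma_0$.

Let $I=(a,\infty)$ with $a\ge0$. Call $\psi:I\to\mathbb R$ *compatible* with $X$ if
$$F(u)\subseteq F(\psi(u))\qquad\text{for all }u\in I^n.$$
Let $\Gamma_\psi=\{\gamma>0:\psi(\gamma u)=\gamma\psi(u)\text{ whenever }u,\gamma u\in I\}$.

**Lemma 2** (Rigidity). *Let $\psi:I\to\mathbb R$ be nondecreasing and right-continuous, with $\psi(u)\ge u$.*

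- *a) If $\psi(u)=\lambda u$, then $\psi$ is compatible with $X$.*
- *b) If $\psi(u)=\lambda u+\mu$ with $\mu\ne0$, then $\psi$ is compatible with $X$ if and only if $X$ has fixed energy.*
- *c) If $\psi$ is not affine, then $\Gamma_\psi$ is a discrete group, and $\psi$ is compatible with $X$ if and only if $\Gamma(X)\subseteq\Gamma_\psi$.*

*Proof.* For non-affine $\psi$, let $\Gamma'$ be the set of $\gamma$ for which $\psi(\gamma u)-\gamma\psi(u)$ is constant on $\{u:u,\gamma u\in I\}$. These are the periods of the distribution $\psi'$ in the variable $\log u$. That distribution is nonconstant on a half-line or a line, so $\Gamma'$ is a discrete group. The set $\Gamma_\psi$ is the subgroup on which the constant vanishes.

**Sufficiency.** Part a) is clear. In b), $u$ and $\psi(u)$ are both positive. Their minimizers therefore lie in a set on which $\mathbf 1^\top x$ is constant, and there the two objectives order the points identically.

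In c), let $\gamma\in\Gamma_\psi$ and $u\in I^n$. If $u_s\le\gamma u_t$, then $\psi(u_s)\le\psi(\gamma u_t)=\gamma\psi(u_t)$. Thus $\psi(u)$ lies in the closure of every $\Gamma_\psi$-chamber whose closure contains $u$. The gradients of $h$ on these chambers belong to $F(\psi(u))$, and by (3) their convex hull is $F(u)$.

**Necessity.** Assume that $\psi$ is compatible. Let
$$\mathcal N(u)=\{u'\in\mathbb R^n:F(u)\subseteq F(u')\}.$$
This is a closed convex cone that contains $u$. If $u'\in\mathcal N(u)$, then $\mathcal N(u')\subseteq\mathcal N(u)$.

*Step 1: directions along which $\xi$ is constant.* Let $B\subset\mathbb R^n_{>0}$ be an open ball. Call a smooth vector field $V$ on $B$ *neutral* if $V\cdot\nabla\xi=0$ in the sense of distributions. This means that $\int\xi\operatorname{div}(\zeta V)=0$ for all test functions $\zeta$. Neutral fields are closed under sums, multiplication by smooth scalar functions, and local $C^1$ limits.

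Let $\mathcal V$ be the set of smooth fields $V:B\to\mathbb R^n_{>0}$ with $V(u)\in\mathcal N(u)$ for all $u$. It contains the identity field $u$.

Every $V\in\mathcal V$ is neutral. Indeed, for small $\varepsilon>0$ the map $u\mapsto u+\varepsilon V(u)$ is a diffeomorphism near the support of $\zeta$, and $F(u)\subseteq F(u+\varepsilon V(u))$. Hence $\xi(u+\varepsilon V(u))=\xi(u)$ for almost every such $u$. Integrating against $\zeta$, changing variables, and differentiating at $\varepsilon=0$ gives the claim.

This already proves b). On any ball in $I^n$, both $u$ and $\lambda u+\mu\mathbf 1$ belong to $\mathcal V$, so the constant field $\mathbf 1$ is neutral. Symmetry of the second derivatives of $h$ gives $\nabla(\mathbf 1^\top\xi)=0$. Hence $\mathbf 1^\top\xi$ is constant on $I^n$, and by homogeneity on $\mathbb R^n_{>0}$. By (3), $X$ has fixed energy.

From now on $\psi$ is not affine.

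*Step 2: generating more neutral fields.* Fix $\bar u\in\mathbb R^n_{>0}$. Take a smooth function $\eta\ge0$, $\eta\not\equiv0$, with compact support in $(a/\min_t\bar u_t,\infty)$. Put
$$\chi(u)=\int\psi(\tau u)\,\eta(\tau)\,d\tau .$$
We call such a $\chi$ a *smoothing at $\bar u$*. It is smooth and positive on an open half-line containing all $\bar u_t$. Since $\psi(\tau u)\in\mathcal N(\tau u)=\mathcal N(u)$, we have $\chi(u)\in\mathcal N(u)$ for every vector $u$ with entries in that half-line.

We use finitely many smoothings at a time, and take $B\ni\bar u$ small enough that all of them are defined on $B$. Let $\mathcal W$ be the set of smooth fields that are local $C^1$ limits of finite sums $\sum_j\alpha_jV_j$, with $V_j\in\mathcal V$ and smooth scalar functions $\alpha_j$. All fields in $\mathcal W$ are neutral.

Let $D_\chi(u)=\operatorname{diag}(\chi'(u_1),\dots,\chi'(u_n))$. We claim that $D_\chi\mathcal W\subseteq\mathcal W$. For $V\in\mathcal V$ and $\varepsilon\ge0$,
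$$\chi(u+\varepsilon V(u))\in\mathcal N(u+\varepsilon V(u))\subseteq\mathcal N(u),$$
so this field belongs to $\mathcal V$. Its difference quotient at $\varepsilon=0$ converges locally in $C^1$ to $D_\chi V$. Thus $D_\chi V\in\mathcal W$, and the claim follows by linearity and continuity.

Say that slots $s$ and $t$ are *separated at $\bar u$* if $\chi'(\bar u_s)\ne\chi'(\bar u_t)$ for some smoothing at $\bar u$. Suppose that $t$ is separated from each $s$ in a set $T$, by a smoothing $\chi_s$. Then the field
$$V(u)=\prod_{s\in T}\big(D_{\chi_s}(u)-\chi_s'(u_s)\,\mathrm{Id}\big)\,u \tag{4}$$
belongs to $\mathcal W$ and is therefore neutral. Its entries in $T$ vanish identically, and its entry $t$ is nonzero near $\bar u$.

We have $\chi'(u)=-u^{-1}\int\psi(\tau u)\,(\tau\eta(\tau))'\,d\tau$. Using right-continuity of $\psi$, it follows that $s$ and $t$ fail to be separated exactly when
$$\tau\mapsto\frac{\psi(\tau\bar u_s)}{\bar u_s}-\frac{\psi(\tau\bar u_t)}{\bar u_t}\quad\text{is constant on }\Big(\frac{a}{\min_j\bar u_j},\infty\Big). \tag{5}$$

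*Step 3: $X$ is $\Gamma'$-regular.* It suffices to show that every $e_t$ is neutral on every $\Gamma'$-chamber. Then $\xi$ is constant there and $h$ is linear.

Suppose first that $\Gamma'\ne\{1\}$. Then $\psi'$ is periodic in $\log u$, so a period valid on a tail is valid on all of $I$. Hence (5) forces $\bar u_s/\bar u_t\in\Gamma'$. At a point of a chamber, all pairs of slots are therefore separated. Apply (4) with $T$ equal to all slots other than $t$, and divide by entry $t$. This shows that $e_t$ is neutral near $\bar u$.

Suppose next that $\Gamma'=\{1\}$. After relabeling, the chamber is $C=\{0<u_1<\dots<u_n\}$. We use induction on $t$, assuming that $e_1,\dots,e_{t-1}$ are neutral on $C$. Then $\xi$ does not depend on $u_1,\dots,u_{t-1}$ in $C$, because the fibers of $C$ over $(u_t,\dots,u_n)$ are convex. So it is enough to prove that $e_t$ is neutral near one point of each fiber.

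Fix $\bar u_t<\dots<\bar u_n$. For $s>t$ we have $\bar u_s/\bar u_t\notin\Gamma'$, so the function in (5) is nonconstant on $(a/\bar u_t,\infty)$. Choose $\bar u_1<\dots<\bar u_{t-1}$ below $\bar u_t$ and so close to it that these finitely many functions remain nonconstant on $(a/\bar u_1,\infty)$. Then $t$ is separated from all $s>t$. Apply (4) with $T=\{t+1,\dots,n\}$, and subtract the neutral field $\sum_{j<t}V_je_j$. This shows that $e_t$ is neutral near $\bar u$ and completes the induction.

*Step 4: the active walls.* Let $\{u_s=\gamma u_t\}$, with $\gamma\in\Gamma'$, be active. Choose a point $u$ on it, and on no other wall, at which the two adjacent chambers have different gradients $\xi^+$ and $\xi^-$. By continuity of $h$, the difference $\xi^+-\xi^-$ is a nonzero multiple of $e_s-\gamma e_t$.

Both gradients lie in $F(\tau u)$, and hence in $F(\psi(\tau u))$ for all large $\tau$. Therefore $\psi(\gamma\tau u_t)=\gamma\psi(\tau u_t)$ for large $\tau$. The constant in the definition of $\Gamma'$ is thus zero, so $\gamma\in\Gamma_\psi$. Since the active walls generate $\Gamma(X)$, we obtain $\Gamma(X)\subseteq\Gamma_\psi$. ∎

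## Appendix B: Proofs of the main results

**Proof of Lemma 1.** We may take $\mathcal X_0$ convex. By uniform continuity of $p$ on $\mathcal X_0$, there are $\delta_M\to0$ such that every Nash equilibrium satisfies $p(\sigma_N)^\top(x^i_N-z^i)\le\delta_M$ for all $z^i\in\mathcal X^i$. Average this at $z^i=x_W^i$ and add the Wardrop inequality. This gives
$$(p(\sigma_N)-p(\sigma_W))^\top(\sigma_N-\sigma_W)\le\delta_M .$$
Every summand is nonnegative. By compactness and strict monotonicity of $f$ on $[0,\infty)$, the positive parts of $y(\sigma_N)$ and $y(\sigma_W)$ approach each other uniformly. The cost $J_S$ depends only on these positive parts, which proves the estimate.

For existence, an agent's payment in one slot is a positive multiple of $(y-y_0)f(y)$. Here $y\ge y_0$, and $y_0$ is the load ratio without that agent. If $y_0>0$, the derivative is $\frac{y_0}{y}f(y)+(1-\frac{y_0}{y})c'(y)$. This is nondecreasing, because $f$ and $c'$ are nondecreasing and $f\le c'$. Under Assumption 3 with convex $f$, the payment is a product of nonnegative nondecreasing convex functions. In both cases each payment is convex in the agent's own action, so an equilibrium exists [18]. ∎

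**Proof of Theorem 1.** Let $\varphi(u)=c'(f^{-1}(u))=u(1+E(u))$. This function is continuous and nondecreasing on $I$. It satisfies $\varphi(u)\ge u$ and $\Gamma_\varphi=\Gamma_f$.

Since $\nabla J_S(z)=\varphi(p(z))$, a profile $x$ is a social optimizer if and only if $x^i\in F_{\mathcal X^i}\big(\varphi(p(\sigma(x)))\big)$ for all $i$. So statement 1 holds if $\varphi$ is compatible with every $\mathcal X^i$. Clearly 1 implies 2.

Assume 2. Take $u\in I^n$ and any $x^i\in F_{\mathcal X^i}(u)$, $i=1,\dots,M$. Choose a common capacity $\kappa_0$ so large that $d:=\kappa_0f^{-1}(u)-\sigma(x)$ is positive. Then $p(\sigma(x))=u$, so $x$ is a Wardrop equilibrium and hence a social optimizer. Thus $x^i\in F_{\mathcal X^i}(\varphi(u))$ for all $i$. Statements 1 and 2 are therefore both equivalent to compatibility of $\varphi$ with every $\mathcal X^i$.

Finally, $\varphi(u)=\lambda u+\mu$ means $yf'=(\lambda-1)f+\mu$. The solutions are $a+by^k$ and $a+b\log y$. Assumption 1 leaves only $a+by^k$ with $a\ge0$ and $b,k>0$, for which $\lambda=k+1$ and $\mu=-ka$. The three cases of Lemma 2 are now exactly the three cases of statement 3. ∎

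**Proof of Theorem 2.** Setting $w=0$ and $w=2v$ in (1) gives
$$f(v)\le\psi(f(v))\le2\rho f(2v). \tag{6}$$
Hence $\psi(u)\ge u$ and $\psi(0+)=0$. In particular, an affine $\psi$ satisfying (1) is linear, so $\rho_{\mathbb R_{>0}}(f)=\rho(f)$. Convexity of $c$ gives (1) with $\psi=\varphi$ and $\rho=1$, so $\rho_{\{1\}}(f)=1$. We must therefore show that the supremum equals $\rho_{\Gamma(X)}(f)$.

A nondecreasing $\psi$ may be replaced by $u\mapsto\lim_{\tau\downarrow1}\psi(\tau u)$. This preserves (1), compatibility, and the relations $\psi(\gamma u)=\gamma\psi(u)$. So we take $\psi$ right-continuous. By Lemma 2, a nondecreasing $\psi$ that satisfies (1) is compatible with $X$ if and only if $\Gamma(X)\subseteq\Gamma_\psi$.

*Upper bound.* Let $(\rho,\psi)$ be admissible in the definition of $\rho_{\Gamma(X)}(f)$, and set $\psi(0)=0$. Then (1) holds for all real $v$ and $w$.

We first check that $F_X(u)\subseteq F_X(\psi(u))$ also when $u\ge0$ has zero entries. Let $X'$ be the projection of $X$ onto the support of $u$. It suffices to show that $\psi$ is compatible with $X'$.

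Suppose that $u'>0$ and $F_{X'}(u')=\{x'\}$. As $\varepsilon\downarrow0$, the projections of points of $F_X(u',\varepsilon\mathbf 1)$ converge to $x'$. These points also minimize the objective $\psi(u',\varepsilon\mathbf 1)$, which tends to $(\psi(u'),0)$. So $x'\in F_{X'}(\psi(u'))$. For general $u'>0$, apply (3) to $X'$. The sequences $u^j\to u'$ can be rescaled so that $u^j\ge u'$, and then $\psi(u^j)\to\psi(u')$. This proves the claim.

The same inclusion holds for simplex vehicles, because $\psi$ is nondecreasing. Let $v=y(\sigma_W)$ and $w=y(z)$ for any $z\in\Sigma$. Averaging over the agents gives
$$\sum_t\kappa_t\,\psi(f(v_t))\,(w_t-v_t)\ge0 .$$
Multiply (1) by $\kappa_t$ and sum over $t$ to obtain $J_S(\sigma_W)\le\rho J_S(z)$. For linear $\psi$ this argument applies to arbitrary convex sets, which proves the last assertion of the theorem.

*Lower bound.* Suppose that $\mathrm{PoA}\le\rho<\infty$ for all games in the class with $\kappa=\mathbf 1$. It suffices to find a nondecreasing $\psi$ that is compatible with $X$ and satisfies (1).

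For $u>0$, write $v_u=f^{-1}(u)$ and
$$K(u)=\{\pi\in\mathbb R:\ c(v_u)+\pi(w-v_u)\le\rho\,c(w)\ \text{ for all }w\in\mathbb R\}.$$
This is a compact interval containing $c'(v_u)$. Its right endpoint is the infimum of $(\rho c(w)-c(v_u))/(w-v_u)$ over $w>v_u$. Its left endpoint is the supremum of the same ratio over $w<v_u$. Substituting $w=v_u+\nu/\alpha$ gives, for every real $\nu$,
$$\max_{\pi\in K(u)}\pi\nu=\inf_{\alpha>0}\ \alpha\big[\rho\,c(v_u+\nu/\alpha)-c(v_u)\big]. \tag{7}$$

A *move* is a finitely supported function on the price levels $(0,\infty)$ of one of two forms, where $\delta_u$ is the unit mass at $u$:

- a *device move* $\sum_t(x'_t-x_t)\delta_{u_t}$, with $u\in\mathbb R^m_{>0}$, $x\in F_X(u)$ and $x'\in X$;
- a *vehicle move* $\delta_{u'}-\delta_u$, with $0<u<u'$.

A function $\psi$ is nondecreasing and compatible with $X$ exactly when $\langle\psi,\nu\rangle\ge0$ for all moves $\nu$. Suppose, for a contradiction, that no $\psi\in\prod_uK(u)$ satisfies all these inequalities. By Tychonoff's theorem, finitely many moves $\nu_j$ already admit no solution. Let $U$ be the finite set of price levels used to define them.

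Strict separation from the nonnegative orthant gives weights $\beta_j\ge0$ such that $\nu=\sum_j\beta_j\nu_j$ satisfies $\sum_{u\in U}\max_{\pi\in K(u)}\pi\nu(u)<0$. Discard the moves of weight zero. By (7) and continuity, there are rational $\alpha_u>0$ with
$$\sum_{u\in U}\alpha_uc(v_u)>\rho\sum_{u\in U}\alpha_uc(w_u),\qquad w_u:=v_u+\nu(u)/\alpha_u. \tag{8}$$

Let $L$ be a large integer such that all $L\alpha_u$ are integers. We build a game with unit capacities. Each slot receives a target price, and each agent receives a current and an alternative schedule.

- For every $u\in U$, create $L\alpha_u$ *main slots* with target price $u$.
- For every device move $\nu_j$, create $m$ consecutive *auxiliary slots* with target prices $u_1,\dots,u_m$. Place the device $L\beta_jX$ on them, with current schedule $L\beta_jx$ and alternative $L\beta_jx'$.
- For every such auxiliary slot $t$, let $\Delta=L\beta_j(x'_t-x_t)$. If $\Delta\ne0$, add a simplex vehicle of demand $|\Delta|$, available in slot $t$ and in the main slots of price $u_t$. If $\Delta>0$, it currently charges in slot $t$, and its alternative spreads the demand evenly over those main slots. If $\Delta<0$, the two schedules are exchanged.
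- For every vehicle move $\nu_j=\delta_{u'}-\delta_u$, add a simplex vehicle of demand $L\beta_j$, available in the main slots of prices $u$ and $u'$. It currently spreads its demand evenly over the first group. Its alternative does so over the second.

Multiply all sets and schedules by the number of agents, so that $\sigma$ is the sum of the schedules just listed. Choose $d$ so that every slot has its target price at the current profile. Every agent then uses a cheapest schedule, so this profile is a Wardrop equilibrium.

Now switch all agents to their alternatives. The auxiliary loads do not change. Each main slot of price $u$ moves from load $v_u$ to load $w_u$. The social costs before and after the switch are
$$L\sum_u\alpha_uc(v_u)+C_0\qquad\text{and}\qquad L\sum_u\alpha_uc(w_u)+C_0,$$
where the cost $C_0$ of the auxiliary slots does not depend on $L$. By (8), $\mathrm{PoA}>\rho$ for large $L$, a contradiction.

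So the required $\psi$ exists. Lemma 2 gives $\Gamma(X)\subseteq\Gamma_\psi$, and hence $\rho\ge\rho_{\Gamma(X)}(f)$. ∎

**Proof of Theorem 3.**

**a)** Without ramping limits, a vehicle fills the slots in order of increasing price. So its gain group is $\{1\}$. The sets also have fixed energy, and Theorem 1 applies to every $f$.

**b)** Let $\sigma_S$ be an optimal average. Both $\sigma_W$ and $\sigma_S$ minimize a positive linear objective over $\Sigma$, so they have the same total energy. With $v=y(\sigma_W)$ and $w=y(\sigma_S)$, we get
$$\sum_t\kappa_t(w_t-v_t)=0,\qquad\sum_t\kappa_tf(v_t)(w_t-v_t)\ge0 .$$
Summing (1) with $\psi(u)=\lambda u+\mu$ and weights $\kappa_t$ gives the bound.

**c)** By b), it suffices to find an instance with $\mathrm{PoA}>\rho$ whenever $1\le\rho<\rho(f)$.

*Step 1: a finite pattern.* Let $\mathcal K\subset\mathbb R^3$ be the convex cone generated by the vectors
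$$\big(w-v,\ f(v)(w-v),\ c(v)-\rho c(w)\big),\qquad v,w>0 .$$
Suppose that $\mathcal K$ misses $\{0\}\times(0,\infty)^2$. Separation gives $(\mu,\lambda,\tau)\ne0$ with $\lambda,\tau\ge0$ and
$$(\lambda f(v)+\mu)(w-v)+\tau\,(c(v)-\rho c(w))\le0\qquad\text{for all }v,w>0 .$$
If $\tau=0$, then $\lambda f+\mu\equiv0$, so $\lambda=\mu=0$, which is impossible. If $\tau>0$, dividing by $\tau$ gives (1), the case $w=0$ following by continuity. This contradicts $\rho<\rho(f)$.

So some positive combination of finitely many pairs $(v_j,w_j)$ lies in $\{0\}\times(0,\infty)^2$. Pairs with $v_j=w_j$ can be dropped, since $\rho\ge1$. Let $A=\{j:v_j>w_j\}$, $B=\{j:v_j<w_j\}$ and $\kappa^j=1/|w_j-v_j|$. Writing the weights as $N_j\kappa^j$, we obtain
$$\sum_AN_j=\sum_BN_j=:P,\qquad\sum_AN_jf(v_j)<\sum_BN_jf(v_j), \tag{9}$$
$$\sum_jN_j\kappa^jc(v_j)>\rho\sum_jN_j\kappa^jc(w_j). \tag{10}$$
The inequalities are strict and the equation has rational coefficients. After perturbing and rescaling, we may take the $N_j$ to be positive integers.

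*Step 2: the instance.* A slot of type $j$ has capacity $\kappa^j$ and base load $\kappa^j\min(v_j,w_j)>0$. An $A$-block consists of $P$ slots, with $N_j$ of type $j$ for each $j\in A$. A $B$-block is defined in the same way. The horizon consists of $L$ copies of the $A$-block followed by $L$ copies of the $B$-block.

All vehicles have $\tilde x=\mathbf 1$, $\theta=LP$ and $r=L^{-1/2}$, so $\Sigma$ is their common constraint set. Below, implied constants depend only on the pattern and on $f$.

Let $x^A$ and $x^B$ be the indicator vectors of the first and second halves of the horizon. A slot of type $j$ has load ratio $v_j$ at $x^A$ and $w_j$ at $x^B$. Replacing the jump by a centered linear ramp gives feasible points $\hat x^A$ and $\hat x^B$, within $\ell_1$-distance $O(\sqrt L)$ of $x^A$ and $x^B$.

*Step 3: the equilibrium is close to $x^A$.* Let $u=p(x^A)$, and let $\bar u_A$ and $\bar u_B$ be its means over an $A$-block and a $B$-block. By (9), $0<\bar u_A<\bar u_B$. Any $z\in\Sigma$ varies by at most $rP$ within a block, and $\mathbf 1^\top z\ge LP$. Therefore
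$$u^\top z\ge\bar u_ALP-O(Lr)=u^\top x^A-O(\sqrt L).$$
Apply this with $z=\sigma_W$, and combine it with the Wardrop inequality $p(\sigma_W)^\top(\hat x^A-\sigma_W)\ge0$. Since prices are uniformly bounded, we get
$$\big(p(\sigma_W)-p(x^A)\big)^\top(\sigma_W-x^A)=O(\sqrt L).$$
Every summand is nonnegative. There are finitely many slot types and $f$ is strictly increasing. So, for each $\delta>0$, the summands with $|\sigma_{W,t}-x^A_t|\ge\delta$ are bounded below by a positive constant independent of $L$. Hence $\|\sigma_W-x^A\|_1=o(L)$.

The cost $J_S$ is Lipschitz in the $\ell_1$ norm on $[0,1]^n$, uniformly in $L$. Thus
$$J_S(\sigma_W)=L\sum_jN_j\kappa^jc(v_j)+o(L),\qquad J_S(\hat x^B)=L\sum_jN_j\kappa^jc(w_j)+o(L). \tag{11}$$
By (10), $\mathrm{PoA}>\rho$ for large $L$.

**d)** If $f=a+by^k$, then $\varphi$ is affine and satisfies (1) with $\rho=1$.

Otherwise, take identical vehicles with $n=3$, $\theta>3r>0$ and $\tilde x=\theta\mathbf 1$. Their cheapest schedules form the parallelogram
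$$\{\mathbf 1^\top x=\theta,\ |x_2-x_1|\le r,\ |x_3-x_2|\le r\},$$
which has an edge parallel to $(-2,1,1)$. So $h$ is nondifferentiable on an open piece of the plane $2u_1=u_2+u_3$ in $\mathbb R^3_{>0}$. This plane is not a wall, so the gain group is $\mathbb R_{>0}$. Since $\Gamma_f$ is discrete, Theorem 1 gives an instance with $\mathrm{PoA}>1$. By b), $\rho(f)>1$. ∎

**Proof of Corollary 1.** Let $j\ge1$ and $\lambda>1$. Maximizing over $v/w$ shows that the least $\rho$ with $v^{j+1}+\lambda v^j(w-v)\le\rho w^{j+1}$ for all $v,w>0$ is
$$R_j(\lambda)=\frac{j^j\,\lambda^{j+1}}{(j+1)^{j+1}(\lambda-1)^j}.$$
For $\lambda\le1$ no finite $\rho$ works.

The function $\log R_j(\lambda)$ is convex in $j$, so $R_j\le\max(R_1,R_k)$ for $1\le j\le k$. As a function of $\lambda$, $R_j$ decreases until $\lambda=j+1$, where it equals $1$, and then increases. Hence $\max(R_1,R_k)$ is smallest where the two curves cross. The crossing is at $\lambda^*=q/(q-1)$, and the value there is $\rho_k$.

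Take $\lambda=\lambda^*$ and $\mu=(1-\lambda^*)a_0$. Then (1) holds term by term with $\rho=\rho_k$, the constant term giving $a_0w\le\rho_ka_0w$.

Conversely, let $a_0=0$ and $a_1a_k>0$. By (6), $\mu=0$. Scaling $(v,w)$ to zero and to infinity in (1) gives $\rho\ge R_1(\lambda)$ and $\rho\ge R_k(\lambda)$. So $\rho(f)=\rho_k$. The asymptotic formula follows from $q-1\sim(\ln k)/k$.

Finally, let $f(y)=y+y^k$, $\delta=k^{1/k}-1$ and $N=\lceil f(1+\delta)/\delta\rceil$. Use the pairs
$$(v,w)=(1+\delta,\,1),\qquad(2\delta,\,\delta),\qquad(3\delta,\,4\delta),$$
with multiplicities $1$, $N$ and $N+1$. All capacities equal $1/\delta$. Condition (9) holds because $N(f(3\delta)-f(2\delta))\ge N\delta\ge f(1+\delta)$.

The derivation of (11) used only (9). So, for large $k$, the worst case is at least
$$\frac{c(1+\delta)}{c(1)+Nc(\delta)+(N+1)c(4\delta)}\ \ge\ \frac{k}{2+O(N\delta^2)}=\Omega\Big(\frac{k}{\log k}\Big).$$
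The matching upper bound is $\rho_k$. ∎

## References

[1] Z. Ma, D. S. Callaway, and I. A. Hiskens, "Decentralized charging control of large populations of plug-in electric vehicles," *IEEE Trans. Control Syst. Technol.*, vol. 21, no. 1, 2013.

[2] L. Gan, U. Topcu, and S. H. Low, "Optimal decentralized protocol for electric vehicle charging," *IEEE Trans. Power Syst.*, vol. 28, no. 2, 2013.

[3] A. De Paola, D. Angeli, and G. Strbac, "Convergence and optimality of a new iterative price-based scheme for distributed coordination of flexible loads in the electricity market," in *Proc. IEEE CDC*, 2017.

[4] L. Deori, K. Margellos, and M. Prandini, "Price of anarchy in electric vehicle charging control games: When Nash equilibria achieve social welfare," arXiv:1612.01342.

[5] D. Paccagnan, F. Parise, and J. Lygeros, "On the efficiency of Nash equilibria in aggregative charging games," *IEEE Control Syst. Lett.*, vol. 2, no. 4, 2018. arXiv:1803.02583.

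[6] S. C. Dafermos and F. T. Sparrow, "The traffic assignment problem for a general network," *J. Res. Nat. Bur. Standards B*, vol. 73, 1969.

[7] T. Roughgarden, "The price of anarchy is independent of the network topology," *J. Comput. Syst. Sci.*, vol. 67, no. 2, 2003.

[8] J. R. Correa, A. S. Schulz, and N. E. Stier-Moses, "Selfish routing in capacitated networks," *Math. Oper. Res.*, vol. 29, no. 4, 2004.

[9] A. F. Veinott, "Least d-majorized network flows with inventory and statistical applications," *Management Sci.*, vol. 17, 1971.

[10] S. Fujishige, "Lexicographically optimal base of a polymatroid with respect to a weight vector," *Math. Oper. Res.*, vol. 5, 1980.

[11] M. H. H. Schoot Uiterkamp, "A characterization of simultaneous optimization, majorization, and (bi)submodular polyhedra," arXiv:2201.06596.

[12] U. Nadav and T. Roughgarden, "The limits of smoothness: A primal-dual framework for price of anarchy bounds," in *Proc. WINE*, 2010.

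[13] R. Chandan, D. Paccagnan, and J. R. Marden, "When smoothness is not enough: Toward exact quantification and optimization of the price-of-anarchy," arXiv:1904.10915.

[14] D. Paccagnan, B. Gentile, F. Parise, M. Kamgarpour, and J. Lygeros, "Nash and Wardrop equilibria in aggregative games with coupling constraints," *IEEE Trans. Autom. Control*, vol. 64, no. 4, 2019.

[15] S. Fujishige, *Submodular Functions and Optimization*, 2nd ed. Elsevier, 2005.

[16] D. Dumrauf and M. Gairing, "Price of anarchy for polynomial Wardrop games," in *Proc. WINE*, 2006, pp. 319–330.

[17] R. T. Rockafellar, *Convex Analysis*. Princeton Univ. Press, 1970.

[18] J. B. Rosen, "Existence and uniqueness of equilibrium points for concave n-person games," *Econometrica*, vol. 33, 1965.
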